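\documentclass[twoside]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newenvironment{Proof}{\noindent{\sc Proof.}}{\qed}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\TT{{\mathbb T}}
\def\SS{{\mathbb S}}
\def\GG{{\mathbb G}}
\def\KK{{\mathbb K}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\bk{{\bf k}}
\def\bb{{\bf b}}
\def\BB{{\bf B}}
\def\C{{\mathcal C}}
\def\Y{{\mathcal Y}}
\def\D{{\mathcal D}}
\def\tn{|\!|\!|}

\title{Explicit zonal function networks with ReLU-type activation functions that beat the Monte Carlo rate}
\author{Claude}
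\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study approximation on the sphere $\SS^q$ by zonal function networks $\x\mapsto\sum_{k=1}^M a_k\phi(\x\cdot\x_k)$ whose centers are prescribed in advance. For $\phi(t)=|t|$, Mhaskar constructed such networks explicitly, with uniform error $O(M^{-2/q})$ for targets having a continuous representing density. We give an arithmetic formula for $M$ centers with which the uniform error is at most $M^{-1/2-1/q+o(1)}$, for every target whose density is merely square integrable. The coefficients are obtained by sorting Fourier coefficients and evaluating finite sums. No randomness or optimization is used. On this class the exponent is the best possible for any prescribed centers, and no linear choice of coefficients attains it. The construction applies to all the activation functions in Mhaskar's theorem.
\end{abstract}

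\section{Introduction}\label{intsect}

Let $q\ge2$. A shallow neural network on the unit sphere $\SS^q\subset\RR^{q+1}$, also called a \emph{zonal function (ZF) network}, is a sum $\x\mapsto\sum_{k=1}^Ma_k\phi(\x\cdot\x_k)$ with centers $\x_k\in\SS^q$ and real coefficients $a_k$. The activation function $\phi(t)=|t|$ is twice the rectified linear unit (ReLU), up to a linear term. The natural targets are the networks of infinite width,
\begin{equation}\label{target}
f(\x)=\int_{\SS^q}\phi(\x\cdot\y)g(\y)\,d\mu_q^*(\y),
\end{equation}
where $\mu_q^*$ is the surface measure.

Bounds on the uniform error for such targets are of two kinds. Those in the tradition of Barron \cite{barron} decay at least like $M^{-1/2}$ in every dimension, but the centers are random or adapted to $f$. Those of constructive approximation theory come with a formula for the network and with centers that serve all targets, but their exponent tends to $0$ as $q$ grows. The main theorem of Mhaskar \cite[Theorem~4.1]{mh} is of the second kind. It concerns a class $\mathcal A(s)$ of activation functions, with $\alpha=s-(q+1)/2>0$, of which $|t|^\alpha$ is the model. Discretizing \eqref{target} by a quadrature formula with $M$ nodes, it produces a network $G(f)$ with
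\begin{equation}\label{old}
\|f-G(f)\|_r\le cM^{-(\alpha+1)/q}\|g\|_r,\qquad 1\le r\le\infty .
\end{equation}

Our aim is to obtain a rate of the first kind by a construction of the second kind. For the same activation functions, we write down networks $\GG(f)$ with $M$ prescribed centers such that
\begin{equation}\label{new}
\|f-\GG(f)\|_r\le M^{-1/2-(\alpha+1/r)/q+o(1)}\|g\|_2,\qquad 2\le r\le\infty .
\end{equation}
The exponent is strictly better than in \eqref{old} unless $(q,r)=(2,\infty)$, where the two agree. The hypothesis on $g$ is weaker whenever $r>2$. The construction has the following features.
\begin{enumerate}
\item The centers are given by the formulas \eqref{theta} and \eqref{centers}. They do not depend on the target or on the norms.
\item The only nonlinear step is to sort a list of Fourier coefficients by size. Given the order, the coefficients of the network are explicit linear expressions.
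\item The network can be built from values of $f$ at scattered points (cf.\ \eqref{dataest}).
\item No set of $M$ prescribed centers gives a better exponent in \eqref{new}. Some nonlinear step is necessary, because a linear method cannot improve on \eqref{old} for $r=\infty$ (Theorem~\ref{lowertheo}).
\end{enumerate}

The idea is to use $M^{o(1)}$ quadrature formulas in place of one. We split the spectrum of $g$ into a few blocks, and discretize each block with a formula under which its frequencies do not alias onto each other. The main point is that one short explicit list of formulas suffices for all spectra.

Section~\ref{relsect} compares the result with earlier work, and Section~\ref{prelsect} fixes the notation. The algorithm and the theorems are in Section~\ref{mainsect}. Section~\ref{prepsect} contains the arithmetic lemmas, and Section~\ref{pfsect} the proof of the main theorem. The lower bounds are proved in the Appendix.

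\section{Relation to other work}\label{relsect}
\begin{enumerate}
\item For $\max(t,0)^k$, which corresponds to $\alpha=k$, Petrushev \cite{pet} and Liu, Mao and Xu \cite{lmx} obtain the rate $M^{-1/2-(2k+1)/(2q)}$ in $L^2$ with prescribed centers. So the case $r=2$ of \eqref{new} is not new. Our contribution concerns $r>2$, and chiefly the uniform norm.
\item The closest rate is that of He and Tian \cite{ht}, on Euclidean domains. For a given target with density in $L^r$, $2\le r<\infty$, they show that a deterministic skeleton together with random neurons gives the $L^r$ error $O(M^{-1/2-(k+1/r)/q})$ with high probability. Up to the factor $M^{o(1)}$, we reach this exponent deterministically, for all targets at once, with densities in $L^2$ only, and also for $r=\infty$.
\item If the centers may depend on the target, the uniform rate $M^{-1/2-(2k+1)/(2q)}$ is known from the work of Matou\v sek \cite{mat}, Bach \cite{bach} and Siegel \cite{siegel}. See also \cite{mhdim} for general kernels. This exponent exceeds ours by $1/(2q)$. Theorem~\ref{lowertheo} shows that, for square integrable densities, the difference is exactly the price of prescribing the centers.
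\item Our key estimate, Proposition~\ref{torusprop}, is a statement of the type of Kashin's theorem \cite{kashin}, for spaces generated by point evaluations. For \emph{random} points, estimates of this type are standard in compressed sensing \cite{rv,juv}. The difficulty here is to name the points. The explicit sets known to us for the stable recovery of sparse trigonometric polynomials have size quadratic in the number of terms \cite{iwen,xu}. That would give $1/4$ in place of $1/2$ in \eqref{new}. Nearly linear size was achieved with extractors and condensers by Indyk \cite{indyk} for Euclidean sections of $\ell^1$, and by Cheraghchi and Indyk \cite{ci} for the Walsh transform with an $\ell^1$ error bound.
\item Several ingredients are borrowed. Isolating frequencies by a dilation and a filter comes from sparse Fourier algorithms \cite{ggims}. Distributing a known spectrum among several lattice rules is due to K\"ammerer \cite{kam}. Using one multiplier for all digits imitates the hashing of block sources \cite{zuck}. The measures \eqref{weilmeas} are a digital variant of Korobov's $p$-sets.
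\end{enumerate}

\section{Preliminaries}\label{prelsect}

Section~\ref{notsect} sets up coordinates on the sphere. Section~\ref{smoothsect} recalls the definitions and estimates that we take from \cite{mh}.

\subsection{Notation on the sphere and the torus}\label{notsect}

We write $\|\circ\|_p$ for the $L^p$ norm, on $\SS^q$ or on $\TT^q=\RR^q/\ZZ^q$, and $p'$ for the conjugate exponent. Let $X^p=L^p(\SS^q)$ for $p<\infty$ and $X^\infty=C(\SS^q)$. The kernel of the orthogonal projection onto the spherical harmonics of degree $\ell$ is denoted by $Z_\ell(\x\cdot\y)$.

Let $e(\theta)=e^{2\pi i\theta}$, and let $\|\theta\|$ be the distance from $\theta\in\RR$ to $\ZZ$. For a measure $\tau$ on $\TT^q$ we put $\hat\tau(\bk)=\int e(-\bk\cdot\bu)\,d\tau(\bu)$, and write $\|\tau\|_{TV}$ for its total variation. A function $g$ is identified with the measure $g(\bu)d\bu$. Let $\KK_n=\{\bk\in\ZZ^q:|\bk|_\infty\le n\}$.

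We identify $\TT^q$ with $[-1/2,1/2)^q$ and use the charts
$$
\Gamma_i(\bu)=\frac{(4u_1,\dots,4u_{i-1},1,4u_i,\dots,4u_q)}{(1+16|\bu|^2)^{1/2}},\qquad i=1,\dots,q+1.
$$
Their Jacobian is $J(\bu)=4^q(1+16|\bu|^2)^{-(q+1)/2}$. With $I=[-1/4,1/4]^q$, the sets $\pm\Gamma_i(I)$ tile $\SS^q$ up to a null set. We fix a $C^\infty$ function $\chi$ with compact support in $(-1/2,1/2)^q$, such that $0\le\chi\le1$ and $\chi=1$ on $I$.

\medskip\noindent\textbf{Constant convention:} The letter $c$ stands for positive constants, which may change at each occurrence. They may depend on $q$, $\phi$ and other fixed parameters, but not on the target or on the size of the network.

\subsection{Smoothness classes and operators}\label{smoothsect}

For a continuous even $\phi:[-1,1]\to\RR$, let $T_\phi g$ be the right hand side of \eqref{target}. The operator $T_\phi$ multiplies the spherical harmonics of degree $\ell$ by a number $\hat\phi(\ell)$, which is $0$ for odd $\ell$. The class $W^p_{q;\phi}$ consists of the functions $f=T_\phi g$, where $g\in X^p$ has no component in any degree with $\hat\phi(\ell)=0$. This $g$ is unique and even, and is denoted by $\D_\phi(f)$.

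\begin{definition}
A real sequence $\bb=\{b_\ell\}$ belongs to $\mathcal B(s)$ if, for every $j\ge0$, the $j$-th forward difference of $(\ell+1)^sb_\ell$ is $O((\ell+1)^{-j})$. A continuous even function $\phi$ belongs to $\mathcal A(s)$ if $\{(-1)^\ell\hat\phi(2\ell)\}\in\mathcal B(s)$. We call $\phi\in\mathcal A(s)$ \textbf{nondegenerate} if $|\hat\phi(2\ell)|\ge c(\ell+1)^{-s}$ for all $\ell\ge0$.
\end{definition}

Let $\gamma>-1/2$, with $2\gamma+1$ not an even integer, and let $\phi_\gamma(t)=|t|^{2\gamma+1}$. By \cite[Proposition~A.1]{mh}, $(-1)^\ell\widehat{\phi_\gamma}(2\ell)$ is a nonzero constant times $\Gamma(\ell-\gamma-1/2)/\Gamma(\ell+\gamma+q/2+1)$. Hence $\phi_\gamma$ is a nondegenerate member of $\mathcal A(s)$, with $s-(q+1)/2=2\gamma+1$.

Fix a nonincreasing $C^\infty$ function $h$ on $[0,\infty)$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put $h_0=h$ and $h_j(t)=h(t/2^j)-h(t/2^{j-1})$ for $j\ge1$. Then
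$$
\Phi_j(\bb;t)=\sum_{\ell\ge0}(-1)^\ell b_\ell h_j(\ell)Z_{2\ell}(t)
$$
is a polynomial of degree at most $2^{j+1}$. The following is contained in \cite[Theorem~5.2]{mh}.

\begin{prop}\label{locprop}
If $s\in\RR$ and $\bb\in\mathcal B(s)$, then for every integer $S\ge0$,
\begin{equation}\label{loc}
|\Phi_j(\bb;t)|\le c(S)\,2^{-j(s-(q+1)/2)}(1+2^j|t|)^{-S},\qquad |t|\le1,\ j\ge0 .
\end{equation}
\end{prop}

Training data enter through a measure $\mu$ carried by the sampling points. Let $D\ge2$ be a power of $2$, and let $\tn\mu\tn$ be $D^q$ times the supremum of the $|\mu|$-measures of the caps of radius $1/D$. One calls $\mu$ an \emph{MZ quadrature measure of order $4D$} if $\tn\mu\tn<\infty$ and $\mu$ agrees with $\mu_q^*$ on polynomials of degree at most $4D$. In that case $\tn\mu\tn\ge c$. Put
$$
\sigma_D(\mu;F,\x)=\int_{\SS^q}F(\y)\sum_{\ell\ge0}h(\ell/D)Z_{2\ell}(\x\cdot\y)\,d\mu(\y).
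$$
This is an even polynomial of degree at most $2D$. Parts (a) and (b) below follow from \cite[Propositions~3.1(b),(c) and 3.3]{mh}, and part (c) is in \cite[Lemma~6.4]{mh}.

\begin{prop}\label{sigmaprop}
Let $\mu$ be an MZ quadrature measure of order $4D$.\\
{\rm(a)} $\sigma_D(\mu;F)=F$ for even polynomials $F$ of degree at most $D$.\\
{\rm(b)} $\|\sigma_D(\mu;F)\|_2\le c\tn\mu\tn2^{jq/2}\|F\|_2$ for even polynomials $F$ of degree at most $2^jD$, $j\ge0$.\\
{\rm(c)} If $s>(q+1)/2$, $\phi\in\mathcal A(s)$ and $f\in W^\infty_{q;\phi}$, then $\|f-\sigma_D(\mu;f)\|_\infty\le c\tn\mu\tn D^{-s+(q-1)/2}\|\D_\phi(f)\|_\infty$.
\end{prop}

\section{Main results}\label{mainsect}

From now on $\phi\in\mathcal A(s)$, $\alpha=s-(q+1)/2>0$, and $A\ge1+q/(2\alpha)$ is a fixed integer. For an integer $n\ge3$ put
$$
m=n^q,\qquad N=n^A,\qquad R=2N+1,\qquad \bv=(1,R,\dots,R^{q-1}),\qquad L_n=\exp\sqrt{\log n\,\log\log n}.
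$$
Note that $L_n=n^{o(1)}$. Let $P$ be the least prime $\ge L_n$, and $d$ the least integer with $P^d\ge R^q$. Then $d\le c\sqrt{\log n/\log\log n}$, and therefore
\begin{equation}\label{small}
P+(8d)^d+(c_1\log n)^{d+1}\le L_n^{c}\qquad\mbox{for each fixed } c_1>0.
\end{equation}
We assume throughout that $n\ge n_0(q,A)$ is so large that $P>\max(d,2)$. By uniqueness of expansions in base $R$ with digits in $[-N,N]$,
\begin{equation}\label{inj}
0<|\bk\cdot\bv-\bk'\cdot\bv|<P^d\qquad\mbox{for distinct }\bk,\bk'\in\KK_N.
\end{equation}

\noindent\textbf{The centers.} For integers $0\le l\le\log_2m$, let $Q_l$ be the least prime $\ge Pm2^{-l}$. Let $\Theta_l$ be the set of all numbers
\begin{equation}\label{theta}
a\sum_{j=1}^d\frac{t_j}{P^j}+\sum_{j=1}^d\frac{w^j\bmod Q_l}{Q_l^{\,j}},\qquad 1\le a<P,\quad 0\le w<Q_l,\quad \prod_{j=1}^d(|t_j|+1)\le(8d)^d2^l,
\end{equation}
with $a,w,t_1,\dots,t_d\in\ZZ$. Reducing modulo $\ZZ^q$, we define $\Y_n\subset\TT^q$ and the set of centers $\C_n\subset\SS^q$ by
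\begin{equation}\label{centers}
\Y_n=\frac{1}{2n+1}\ZZ^q\ \cup\ \bigcup_l\{\theta\bv:\theta\in\Theta_l\},\qquad \C_n=\bigcup_{i=1}^{q+1}\Gamma_i(\Y_n).
\end{equation}

\noindent\textbf{The quadrature formulas.} Write $\delta[\theta]$ for the unit mass at $\theta\in\TT$. For $1\le a<P$, a vector $\BB=(B_1,\dots,B_d)$ of positive integers, and a prime $Q$, define the probability measures
\begin{align}
\kappa_{a,\BB}&=\sum_{|t_1|<B_1}\cdots\sum_{|t_d|<B_d}\ \Big(\prod_{j=1}^d\frac{B_j-|t_j|}{B_j^2}\Big)\,\delta\Big[a\sum_{j=1}^dt_jP^{-j}\Big],\label{fejmeas}\\
\omega_Q&=\frac1Q\sum_{w=0}^{Q-1}\delta\Big[\sum_{j=1}^d(w^j\bmod Q)\,Q^{-j}\Big].\label{weilmeas}
\end{align}
Let $\nu_{l,a,\BB}$ be the image of the convolution $\kappa_{a,\BB}*\omega_{Q_l}$ under the map $\theta\mapsto\theta\bv\in\TT^q$. The next definition decides which formula is used for which frequency.

\begin{definition}\label{blockdef}
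Let $S$ be a finite set of integers, pairwise incongruent modulo $P^d$. For $z\in S$ and $0\le j\le d$, let $S_j(z)=\{z'\in S:z'\equiv z\bmod P^j\}$. Put
$$
\beta_j(z)=\Big\lceil\log_2\frac{|S_{j-1}(z)|}{|S_j(z)|}\Big\rceil,\qquad B_j(z)=4d\,2^{\beta_j(z)},\qquad j=1,\dots,d .
$$
Let $a(z)$ be the least $a\in\{1,\dots,P-1\}$ such that
\begin{equation}\label{sep}
\max_{1\le j\le d}B_j(z)\,\|a(z-z')P^{-j}\|\ge1\qquad\mbox{for all }z'\in S\setminus\{z\}\mbox{ with }\BB(z')=\BB(z).
\end{equation}
The pair $(a(z),\BB(z))$ is the \textbf{label} of $z$. A \textbf{block} of $S$ is the set of all its elements with a given label.
\end{definition}

Lemma~\ref{blocklemma} shows that $a(z)$ exists. In view of \eqref{inj}, the definition applies to subsets of $\KK_N$ when $\bk$ is identified with $\bk\cdot\bv$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Construction of the network
\smallskip\hrule
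\begin{itemize}
\item[a)] \textbf{Input:} $\D_\phi(f)$. For $i=1,\dots,q+1$, let $g_i=2J\cdot(\D_\phi(f)\circ\Gamma_i)$ on $I$, and $g_i=0$ on $\TT^q\setminus I$. Carry out b)--d) for each $g=g_i$.
\item[b)] List $\KK_N$ as $\bk_1,\bk_2,\dots$ in order of decreasing $|\hat g(\bk)|$, breaking ties lexicographically. For $0\le l\le\log_2m$, let $S^l=\{\bk_j:2^l\le j<2^{l+1}\}$.
\item[c)] For each block $E$ of each $S^l$, with label $(a,\BB)$, put $g_E(\bu)=\sum_{\bk\in E}\hat g(\bk)e(\bk\cdot\bu)$ and $\nu_E=\nu_{l,a,\BB}$. Let $\tau_0=\sum_Eg_E\,\nu_E$.
\item[d)] Let $U(\bu)=\sum_{\bk\in\KK_n}(\hat g(\bk)-\hat\tau_0(\bk))e(\bk\cdot\bu)$, and let $\lambda$ be the uniform probability measure on $(2n+1)^{-1}\ZZ^q/\ZZ^q$. Put $\tau(g)=\mathrm{Re}\,(\tau_0+U\lambda)$.
\item[e)] \textbf{Output:}
\begin{equation}\label{net}
\GG_n(\phi;f,\x)=\sum_{i=1}^{q+1}\sum_{\bu\in\Y_n}\chi(\bu)\,\tau(g_i)(\{\bu\})\,\phi(\x\cdot\Gamma_i(\bu)).
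\end{equation}
\end{itemize}
\hrule\medskip

\begin{rem}
{\rm As in \cite{mh}, each term $g_E\nu_E$ is a polynomial multiplied by a quadrature measure. What changes is that the measure is chosen to suit the block. Only the order found in step b) affects this choice.\qed}
\end{rem}

We can now state the main theorem.

\begin{theorem}\label{maintheo}
Let $s>(q+1)/2$, $\phi\in\mathcal A(s)$, $n\ge n_0$ and $M=|\C_n|$. Then $n^q\le M\le L_n^cn^q$. If $1\le p\le2\le r\le\infty$ and $f\in W^p_{q;\phi}$, then
\begin{equation}\label{mainest}
\|f-\GG_n(\phi;f)\|_r\le L_n^c\,M^{-1/p'-(\alpha+1/r)/q}\,\|\D_\phi(f)\|_p ,
\end{equation}
and the coefficients $a_k$ of the network satisfy
\begin{equation}\label{coefest}
\sum_k|a_k|\le L_n^c\,M^{1/p-1/2}\,\|\D_\phi(f)\|_p .
\end{equation}
If $\phi$ is nondegenerate, $f\in W^\infty_{q;\phi}$, and $\mu$ is an MZ quadrature measure of order $4D$, then
\begin{equation}\label{dataest}
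\|f-\GG_n(\phi;\sigma_D(\mu;f))\|_\infty\le c\tn\mu\tn\left(D^{-\alpha-1}+L_n^c\,M^{-1/2-\alpha/q}\right)\|\D_\phi(f)\|_\infty .
\end{equation}
\end{theorem}

The next theorem shows that the exponent in \eqref{mainest} is sharp, and that linear methods fall short of it in the uniform norm when $p>1$.

\begin{theorem}\label{lowertheo}
Let $s>(q+1)/2$, let $\phi\in\mathcal A(s)$ be nondegenerate, and let $1\le p,r\le\infty$. Let $\mathcal V$ be the span of $\phi(\circ\cdot\x_k)$, $k=1,\dots,M$, for arbitrary points $\x_k\in\SS^q$.\\
{\rm(a)} There is $f\in W^p_{q;\phi}$ with $\|\D_\phi(f)\|_p=1$ such that $\|f-G\|_r\ge cM^{-1/p'-(\alpha+1/r)/q}$ for all $G\in\mathcal V$.\\
{\rm(b)} For every linear map $G:W^p_{q;\phi}\to\mathcal V$ there is $f\in W^p_{q;\phi}$ with $\|\D_\phi(f)\|_p=1$ such that $\|f-G(f)\|_\infty\ge cM^{-(\alpha+1/p')/q}$.
\end{theorem}

Taking $p=2$, $r=\infty$ and $\alpha=2\gamma+1$ gives the following.

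\begin{cor}
Let $\gamma>-1/2$, with $2\gamma+1$ not an even integer, and let $M=|\C_n|$. For all $f\in W^2_{q;\phi_\gamma}$,
$$
\|f-\GG_n(\phi_\gamma;f)\|_\infty\le M^{-1/2-(2\gamma+1)/q}\exp\big(c\sqrt{\log M\log\log M}\big)\,\|\D_{\phi_\gamma}(f)\|_2 .
$$
No choice of $M$ prescribed centers gives a better power of $M$.
\end{cor}

\begin{rem}
{\rm For $\phi(t)=|t|$, the uniform error $M^{-2/q}$ of \cite{mh} becomes $M^{-1/2-1/q+o(1)}$. By \eqref{dataest}, the same training data give the same accuracy $D^{-2}$ with $D^{4q/(q+2)+o(1)}$ neurons in place of $D^q$.\qed}
\end{rem}

\begin{rem}
{\rm The result has some limitations. For $p>2$ we only use the inclusion $W^p_{q;\phi}\subset W^2_{q;\phi}$, and we do not claim that the resulting exponent is optimal on the smaller class. Unlike those of \cite{mh}, our centers are special, and the construction does not commute with rotations. The bound \eqref{coefest} for $p=2$ is $M^{o(1)}$ rather than a constant. The constants depend on $q$, so the gain is asymptotic in $M$.\qed}
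\end{rem}

\section{Technical preparation}\label{prepsect}

This section contains three facts about integers and measures on the circle. The first says that every set splits into few blocks, each of which needs a formula not much larger than the set.

\begin{lemma}\label{blocklemma}
Let $S$ be as in Definition~\ref{blockdef}, with $|S|\le2^l$. For every $z\in S$, the number $a(z)$ exists and $\prod_jB_j(z)\le(8d)^d2^l$. There are at most $P(l+1)^d$ blocks.
\end{lemma}

\begin{Proof}
We have $S_0(z)=S$ and $S_d(z)=\{z\}$. Thus the ratios $|S_{j-1}(z)|/|S_j(z)|$ are at least $1$, and their product is $|S|$. It follows that $0\le\beta_j(z)\le l$ and $\sum_j\beta_j(z)\le l+d$. This gives the bounds on $\prod_jB_j(z)$ and on the number of labels.

Fix $z$, and write $\beta_j=\beta_j(z)$, $B_j=B_j(z)$. For $1\le j\le d$, let $Y_j$ be the set of $z'\in S_{j-1}(z)\setminus S_j(z)$ with $\BB(z')=\BB(z)$. Every $z'$ in \eqref{sep} lies in one of the sets $Y_j$. If $z'\in Y_j$, then $S_{j-1}(z')=S_{j-1}(z)$ and $\beta_j(z')=\beta_j$, so
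$$
|S_j(z')|\ge2^{-\beta_j}|S_{j-1}(z)|.
$$
The sets $S_j(z')$ belonging to different residues modulo $P^j$ are disjoint subsets of $S_{j-1}(z)$. Hence $Y_j$ meets at most $2^{\beta_j}$ residue classes modulo $P^j$.

For $z'$ in one of these classes, $(z-z')P^{-j}\equiv y/P$ modulo $1$, where $y$ depends only on the class and is not divisible by $P$. As $a$ runs through $1,\dots,P-1$, the product $ay$ runs through the nonzero residues modulo $P$. So $\|ay/P\|<1/B_j$ for at most $2P/B_j$ values of $a$. Over all $j$ and all classes, the number of values of $a$ excluded in this way is at most
$$
\sum_{j=1}^d2^{\beta_j}\frac{2P}{4d\,2^{\beta_j}}=\frac P2<P-1 .
$$
Any remaining value satisfies \eqref{sep}.
\end{Proof}

The second fact is that, under $\kappa_{a,\BB}$, only a few elements of a block can alias onto any given frequency.

\begin{lemma}\label{fejlemma}
If $E$ is a block with label $(a,\BB)$, then $\sum_{z\in E}|\widehat{\kappa_{a,\BB}}(y-z)|\le3^d$ for every $y\in\ZZ$.
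\end{lemma}

\begin{Proof}
By \eqref{fejmeas} and the formula for the Fej\'er kernel,
$$
\widehat{\kappa_{a,\BB}}(z)=\prod_{j=1}^dF_{B_j}(azP^{-j}),\qquad F_B(\theta)=\Big(\frac{\sin\pi B\theta}{B\sin\pi\theta}\Big)^2\le\min\big(1,(2B\|\theta\|)^{-2}\big).
$$
Divide $\TT$ into the arcs $[i/B,(i+1)/B)$. Their distances from $0$ are multiples of $1/B$, and each distance occurs at most twice. Hence the suprema of $F_B$ over the arcs add up to at most $2(1+\sum_{i\ge1}(2i)^{-2})<3$.

Doing this with $B=B_j$ in the $j$-th coordinate divides $\TT^d$ into boxes. By \eqref{sep}, the points $(a(y-z)P^{-j})_{j=1}^d$, $z\in E$, lie in different boxes. The sum in question is therefore at most the sum over all boxes of the suprema of $\prod_jF_{B_j}$, which is at most $3^d$.
\end{Proof}

The third fact is that $\omega_Q$ damps every alias. We use Weil's theorem \cite[Theorem~5.38]{ln}: if $Q$ is prime and $H$ is a polynomial over $\ZZ/Q\ZZ$ with $1\le\deg H<Q$, then $|\sum_{w=0}^{Q-1}e(H(w)/Q)|\le(\deg H-1)\sqrt Q$.

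\begin{lemma}\label{weillemma}
If $Q>d$ is prime and $z$ is an integer with $0<|z|<Q^d$, then $|\widehat{\omega_Q}(z)|\le d\,(3+\log Q)^dQ^{-1/2}$.
\end{lemma}

\begin{Proof}
For $\y\in\{0,\dots,Q-1\}^d$, expand in the characters of $(\ZZ/Q\ZZ)^d$:
$$
e\Big(-z\sum_{j=1}^dy_jQ^{-j}\Big)=\sum_{{\bf t}\in\{0,\dots,Q-1\}^d}\rho_{\bf t}\,e({\bf t}\cdot\y/Q).
$$
The sum $\sum_jy_jQ^{-j}$ takes each value $i/Q^d$, $0\le i<Q^d$, exactly once. Hence $\rho_{\bf0}=0$. Summing geometric series gives
$$
|\rho_{\bf t}|\le\prod_{j=1}^d\min\big(1,(2Q\|zQ^{-j}+t_j/Q\|)^{-1}\big).
$$
As $t_j$ varies, $zQ^{-j}+t_j/Q$ visits each arc $[i/Q,(i+1)/Q)$ once. So the sum of the $j$-th factor over $t_j$ is at most $2(1+\sum_{i=1}^Q(2i)^{-1})\le3+\log Q$, and $\sum_{\bf t}|\rho_{\bf t}|\le(3+\log Q)^d$. Taking $y_j=w^j\bmod Q$ and averaging over $w$, we obtain
$$
\widehat{\omega_Q}(z)=\sum_{{\bf t}\ne{\bf0}}\rho_{\bf t}\,\frac1Q\sum_{w=0}^{Q-1}e\Big(\frac{t_1w+\dots+t_dw^d}{Q}\Big).
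$$
Weil's theorem finishes the proof.
\end{Proof}

\section{Proof of Theorem~\ref{maintheo}}\label{pfsect}

There are two steps. Proposition~\ref{torusprop} shows that $g-\tau(g)$ has uniformly small Fourier coefficients. Lemma~\ref{kernellemma} shows that the Fourier coefficients of a neuron, read in a chart, are absolutely summable with a small tail. The theorem follows by pairing the two estimates.

\begin{prop}\label{torusprop}
Let $1\le p\le2$, and let $g\in L^p(\TT^q)$ be real. Then $\tau=\tau(g)$ is supported on $\Y_n$, and
\begin{align}
\hat\tau(\bk)&=\hat g(\bk), &&\bk\in\KK_n,\label{t1}\\
|\hat\tau(\bk)-\hat g(\bk)|&\le L_n^c\,m^{-1/p'}\|g\|_p, &&\bk\in\KK_N,\label{t2}\\
\|\tau\|_{TV}&\le L_n^c\,m^{1/2-1/p'}\|g\|_p .\label{t3}
\end{align}
\end{prop}

\begin{Proof}
Since $|S^l|\le2^l$, Lemma~\ref{blocklemma} shows that, for each label $(a,\BB)$ occurring in $S^l$, the measure $\kappa_{a,\BB}*\omega_{Q_l}$ is supported on $\Theta_l$ modulo $1$. So $\tau$ is supported on $\Y_n$. By the same lemma and \eqref{small}, the total number of blocks is at most $P(1+\log_2m)^{d+1}\le L_n^c$.

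We may assume that $\|g\|_p=1$. The Hausdorff--Young inequality gives $|\hat g(\bk_j)|\le j^{-1/p'}$. Thus
\begin{equation}\label{sizes}
|\hat g|\le2^{-l/p'}\ \mbox{ on }S^l,\qquad |\hat g|\le m^{-1/p'}\ \mbox{ on }\KK_N\setminus\bigcup_lS^l .
\end{equation}

Let $E$ be a block of $S^l$ with label $(a,\BB)$. For $\bk'\in\KK_N$,
$$
\widehat{g_E\nu_E}(\bk')=\sum_{\bk\in E}\hat g(\bk)\,\widehat{\kappa_{a,\BB}}\big((\bk'-\bk)\cdot\bv\big)\,\widehat{\omega_{Q_l}}\big((\bk'-\bk)\cdot\bv\big).
$$
The term with $\bk=\bk'$, if there is one, equals $\hat g(\bk')$. Lemma~\ref{weillemma} applies to all the other terms, because of \eqref{inj} and $Q_l\ge P>d$. Since $m2^{-l}\le Q_l\le2Pm$, it bounds their last factor by $L_n^c(2^l/m)^{1/2}$. Lemma~\ref{fejlemma} and \eqref{sizes} now give
$$
|\widehat{g_E\nu_E}(\bk')-\widehat{g_E}(\bk')|\le2^{-l/p'}\,3^d\,L_n^c\,(2^l/m)^{1/2}\le L_n^c\,m^{-1/p'},
$$
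where we used $2^l\le m$ and $1/p'\le1/2$. Summing over the blocks and using the second part of \eqref{sizes}, we find
\begin{equation}\label{tau0}
|\hat\tau_0(\bk)-\hat g(\bk)|\le L_n^c\,m^{-1/p'},\qquad\bk\in\KK_N .
\end{equation}

Next, $\nu_E$ is a probability measure and $|\widehat{\omega_{Q_l}}|\le1$. By the Cauchy--Schwarz inequality and Lemma~\ref{fejlemma},
$$
\|g_E\nu_E\|_{TV}^2\le\int|g_E|^2d\nu_E\le2^{-2l/p'}\sum_{\bk,\bk'\in E}\big|\widehat{\kappa_{a,\BB}}\big((\bk'-\bk)\cdot\bv\big)\big|\le3^d\,2^{l(1-2/p')}\le3^d\,m^{1-2/p'}.
$$
Hence $\|\tau_0\|_{TV}\le L_n^cm^{1/2-1/p'}$.

Finally, $\widehat{U\lambda}(\bk)=\hat U(\bk^*)$, where $\bk^*$ is the element of $\KK_n$ congruent to $\bk$ modulo $2n+1$. Thus $\tau_0+U\lambda$ satisfies \eqref{t1}, and by \eqref{tau0} it satisfies \eqref{t2}. It also satisfies \eqref{t3}, since
$$
\|U\lambda\|_{TV}^2\le\int|U|^2d\lambda=\sum_{\bk\in\KK_n}|\hat U(\bk)|^2\le L_n^c\,m^{1-2/p'}.
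$$
All three properties pass to the real part, because $g$ is real and the sets $\KK_n$, $\KK_N$ are symmetric.
\end{Proof}

The next lemma is where the shape of the activation function matters. A neuron is singular only along an equator, and the charts $\Gamma_i$ turn equators into hyperplanes. Its spectrum is therefore concentrated near a line.

\begin{lemma}\label{kernellemma}
Let $2\le r\le\infty$, $F\in L^{r'}(\SS^q)$, $1\le i\le q+1$, and $V_i=\chi\cdot((T_\phi F)\circ\Gamma_i)$. Then
\begin{equation}\label{tail}
\sum_{|\bk|_\infty>y}|\widehat{V_i}(\bk)|\le c\,y^{-\alpha-1/r}\|F\|_{r'},\qquad y\ge1 .
\end{equation}
\end{lemma}

\begin{Proof}
By the Riesz--Thorin theorem it suffices to treat $r=2$ and $r=\infty$.

Let $r=2$. Since $|\hat\phi(\ell)|\le c(\ell+1)^{-s}$, the norm of $T_\phi F$ in the Sobolev space $H^s(\SS^q)$ is at most $c\|F\|_2$. Sobolev spaces are preserved by smooth cutoffs and changes of variables, so $\sum_\bk(1+|\bk|)^{2s}|\widehat{V_i}(\bk)|^2\le c\|F\|_2^2$. The Cauchy--Schwarz inequality gives \eqref{tail}, as $s-q/2=\alpha+1/2$.

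Let $r=\infty$. We have $V_i=\int F(\x)K_\x\,d\mu_q^*(\x)$, where $K_\x(\bu)=\chi(\bu)\phi(\x\cdot\Gamma_i(\bu))$. It is enough to prove that
\begin{equation}\label{ktail}
\sum_{|\bk|_\infty>y}|\widehat{K_\x}(\bk)|\le cy^{-\alpha}\qquad\mbox{uniformly in }\x\in\SS^q.
\end{equation}
Put $b_\ell=(-1)^\ell\hat\phi(2\ell)$ and $\phi_j=\Phi_j(\bb;\circ)$. By \eqref{loc}, the series $\sum_j\phi_j$ converges uniformly, and its sum is $\phi$. Also, for each $S\ge0$, the polynomial $t^S\phi_j(t)$ has degree at most $2^{j+1}+S$ and is bounded by $c2^{-j(\alpha+S)}$ on $[-1,1]$. The inequalities of Bernstein and Markov give, for each $k\ge0$,
\begin{equation}\label{bm}
\Big|\frac{d^k}{dt^k}\big(t^S\phi_j(t)\big)\Big|\le c(S,k)\begin{cases}2^{j(k-\alpha-S)},&|t|\le1/2,\\ 2^{j(2k-\alpha-S)},&|t|\le1.\end{cases}
\end{equation}

Fix a $C^\infty$ function $\eta$, supported in $[-1/2,1/2]$ and equal to $1$ near $0$. The second bound in \eqref{bm}, with $S=2k$, shows that $t^{2k}\phi(t)\in C^k[-1,1]$ for every $k$. Hence $(1-\eta)\phi\in C^\infty[-1,1]$. Its contribution to $K_\x$ has derivatives of every order bounded uniformly in $\x$, and so satisfies \eqref{ktail}.

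It remains to consider the functions $K^j(\bu)=\chi(\bu)(\eta\phi_j)(\x\cdot\Gamma_i(\bu))$. Let $\Psi_j(t)=2^{j\alpha}(\eta\phi_j)(2^{-j}t)$. By the first bound in \eqref{bm}, each derivative of each $t^S\Psi_j(t)$ is bounded uniformly in $j$. So $\{\Psi_j\}$ is bounded in the Schwartz space on $\RR$. Consequently the functions
$$
H_j(\bu,t)=\chi(\bu)\,\Psi_j\big(t\,(1+16|\bu|^2)^{-1/2}\big)
$$
form a bounded set in the Schwartz space on $\RR^{q+1}$, and so do their Fourier transforms $\widehat{H_j}$.

We can write $\x\cdot\Gamma_i(\bu)=({\bf w}\cdot\bu+x_i)(1+16|\bu|^2)^{-1/2}$ with $|{\bf w}|\le4$. Then $K^j(\bu)=2^{-j\alpha}H_j(\bu,2^j({\bf w}\cdot\bu+x_i))$. Fourier inversion in the last variable yields
$$
\widehat{K^j}(\bk)=2^{-j\alpha}\int_\RR\widehat{H_j}(\bk-2^j\xi{\bf w},\xi)\,e(2^j\xi x_i)\,d\xi .
$$
Since $1+2^{-j}|\bk|\le4(1+|\bk-2^j\xi{\bf w}|)(1+|\xi|)$, the rapid decay of $\widehat{H_j}$ implies
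$$
\sum_{\bk}(1+2^{-j}|\bk|)^{\alpha+1}|\widehat{K^j}(\bk)|\le c2^{-j\alpha}\int_\RR\sum_{\bk}\frac{d\xi}{(1+|\bk-2^j\xi{\bf w}|)^{q+1}(1+|\xi|)^2}\le c2^{-j\alpha}.
$$
Therefore
$$
\sum_{j\ge0}\sum_{|\bk|_\infty>y}|\widehat{K^j}(\bk)|\le c\sum_{j\ge0}2^{-j\alpha}\min\big(1,(2^j/y)^{\alpha+1}\big)\le cy^{-\alpha}.
$$
This proves \eqref{ktail}.
\end{Proof}

The last lemma is needed only for the estimate based on training data.

\begin{lemma}\label{datalemma}
If $\phi$ is nondegenerate, $f\in W^2_{q;\phi}$, and $\mu$ is an MZ quadrature measure of order $4D$, then
$$
\|\D_\phi(\sigma_D(\mu;f))\|_2\le c\tn\mu\tn\,\|\D_\phi(f)\|_2 .
$$
\end{lemma}

\begin{Proof}
Assume that $\|\D_\phi(f)\|_2=1$. Let $f_0$ be the orthogonal projection of $f$ onto the degrees $\le D$. For $j\ge1$, let $f_j$ be its projection onto the degrees in $(2^{j-1}D,2^jD]$. Then $\|f_j\|_2\le c(2^jD)^{-s}$ and $\|f_j\|_\infty\le c(2^jD)^{q/2-s}$, so $f=\sum_jf_j$ uniformly. By Proposition~\ref{sigmaprop}(a),(b),
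$$
\|\sigma_D(\mu;f)-f_0\|_2\le c\tn\mu\tn\sum_{j\ge1}2^{jq/2}(2^jD)^{-s}\le c\tn\mu\tn D^{-s}.
$$
By nondegeneracy, $\D_\phi$ has $L^2$ norm at most $cD^s$ on even polynomials of degree at most $2D$. Since also $\|\D_\phi(f_0)\|_2\le1$, the lemma follows.
\end{Proof}

\noindent\textsc{Proof of Theorem~\ref{maintheo}.}
We first count the centers. The grid in \eqref{centers} shows that $M\ge n^q$. For $B\ge1$, at most $B(1+\log B)^{d-1}$ vectors of $d$ positive integers have product at most $B$. With $B=(8d)^d2^l$, this and \eqref{small} give
$$
|\Theta_l|\le P\,Q_l\,2^dB(1+\log B)^{d-1}\le L_n^c\,m,
$$
because $Q_l\le2Pm2^{-l}$. Summing over $l$ and over the charts, we get $M\le L_n^cm$. It therefore suffices to prove the remaining estimates with $m$ in place of $M$.

Let $\|\D_\phi(f)\|_p=1$, so that $\|g_i\|_p\le c$. Then \eqref{coefest} follows from \eqref{t3}. The functions $\phi$ and $\D_\phi(f)$ are even, and $\chi=1$ on $I$. Hence
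$$
f(\x)=\sum_{i=1}^{q+1}\int_{\TT^q}\chi(\bu)\phi(\x\cdot\Gamma_i(\bu))g_i(\bu)\,d\bu .
$$
Put $\epsilon_i=g_i-\tau(g_i)$. Let $\|F\|_{r'}=1$, and let $V_i$ be as in Lemma~\ref{kernellemma}. Each $V_i$ is continuous and has an absolutely convergent Fourier series, so
$$
\int_{\SS^q}(f-\GG_n(\phi;f))F\,d\mu_q^*=\sum_i\int_{\TT^q}V_i\,d\epsilon_i=\sum_i\sum_{\bk\in\ZZ^q}\widehat{V_i}(\bk)\,\widehat{\epsilon_i}(-\bk).
$$
The terms with $\bk\in\KK_n$ vanish by \eqref{t1}. For the other $\bk\in\KK_N$ we use \eqref{t2}. For $\bk\notin\KK_N$ we use $|\widehat{\epsilon_i}|\le\|g_i\|_1+\|\tau(g_i)\|_{TV}$ and \eqref{t3}. By Lemma~\ref{kernellemma}, the whole sum is at most
$$
L_n^c\,m^{-1/p'}\big(n^{-\alpha-1/r}+m^{1/2}N^{-\alpha-1/r}\big)
$$
in absolute value. Since $(A-1)\alpha\ge q/2$, the second term in the parentheses does not exceed the first. Taking the supremum over $F$ proves \eqref{mainest}.

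To obtain \eqref{dataest}, apply \eqref{mainest} with $p=2$ and $r=\infty$ to $\sigma_D(\mu;f)$, and use Lemma~\ref{datalemma} and Proposition~\ref{sigmaprop}(c).
\qed

\appendix
\section{Appendix: Lower bounds}

Here we prove Theorem~\ref{lowertheo}, by the usual device of bump functions that avoid the centers. For $0<\delta\le1/2$ and $\x_0\in\SS^q$, consider the even function
\begin{equation}\label{bump}
\psi(\y)=h(|\y-\x_0|^2/\delta^2)+h(|\y+\x_0|^2/\delta^2),\qquad \y\in\SS^q.
\end{equation}
Its $L^p$ norm lies between two constant multiples of $\delta^{q/p}$.

\begin{lemma}\label{bumplemma}
If $\phi$ is nondegenerate, there is a continuous function $u$ with $T_\phi u=\psi$ and $\|u\|_t\le c\delta^{-\alpha-1/t'}$ for $1\le t\le\infty$.
\end{lemma}

\begin{Proof}
Let $b_\ell=(-1)^\ell\hat\phi(2\ell)$. For integers $k\ge0$, put $b^{(k)}_\ell=b_\ell^{-1}(1+2\ell(2\ell+q-1))^{-k}$. Nondegeneracy and the quotient and product rules for differences show that $\bb^{(k)}\in\mathcal B(2k-s)$. Let $\Delta^*$ be the Laplace--Beltrami operator. Comparing expansions in spherical harmonics, we see that
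$$
u_j(\x)=\int_{\SS^q}\Phi_j(\bb^{(k)};\x\cdot\y)\,(1-\Delta^*)^k\psi(\y)\,d\mu_q^*(\y)
$$
does not depend on $k$. We have $\|(1-\Delta^*)^k\psi\|_1\le c\delta^{q-2k}$ and $\|(1+2^j|\circ\cdot\,\y|)^{-2}\|_t\le c2^{-j/t}$. So \eqref{loc} and Minkowski's inequality give
$$
\|u_j\|_t\le c\,\delta^q\,2^{j(s+(q+1)/2-1/t)}(2^j\delta)^{-2k}.
$$
Use $k=0$ when $2^j\delta\le1$, and a fixed $k>s+q$ otherwise. Then $u=\sum_ju_j$ converges uniformly, and $\|u\|_t\le c\delta^{-s+(q-1)/2+1/t}=c\delta^{-\alpha-1/t'}$. The functions $T_\phi u$ and $\psi$ have the same expansion, and so are equal.
\end{Proof}

\noindent\textsc{Proof of Theorem~\ref{lowertheo}.}
Let $\delta=c_0M^{-1/q}$, with $c_0=c_0(q)$ so small that there are $2M$ functions of the form \eqref{bump} with disjoint supports. At least $M$ of them, say $\psi_1,\dots,\psi_M$, vanish at all the centers. Let $u^1,\dots,u^M$ be given by Lemma~\ref{bumplemma}. Since $T_\phi u^i(\x_k)=\psi_i(\x_k)=0$, each $u^i$ is orthogonal to $\mathcal V$. Hence, for every $G\in\mathcal V$,
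\begin{equation}\label{pair}
\int_{\SS^q}(T_\phi\psi_i-G)\,u^i\,d\mu_q^*=\|\psi_i\|_2^2\ge c\delta^q .
\end{equation}

(a) By H\"older's inequality and Lemma~\ref{bumplemma} with $t=r'$, we get $\|T_\phi\psi_1-G\|_r\ge c\delta^{q+\alpha+1/r}$. Take $f=T_\phi\psi_1/\|\psi_1\|_p$.

(b) Put $\mathcal E(g)=T_\phi g-G(T_\phi g)$. Let $\varepsilon$ be the maximum of $\|\mathcal E(g)\|_\infty$ over the functions $g$ in the span of $\psi_1,\dots,\psi_M$ with $\|g\|_p=1$. For $\x\in\SS^q$, let $g_\x=\sum_iu^i(\x)\psi_i$. Summing \eqref{pair} over $i$ and using the linearity of $\mathcal E$, we obtain
$$
c\le\sum_i\int_{\SS^q}\mathcal E(\psi_i)\,u^i\,d\mu_q^*=\int_{\SS^q}\mathcal E(g_\x)(\x)\,d\mu_q^*(\x)\le\varepsilon\int_{\SS^q}\|g_\x\|_p\,d\mu_q^*(\x).
$$
The supports of the $\psi_i$ are disjoint. So, by H\"older's inequality, the last integral is at most
$$
c\Big(\sum_i\|u^i\|_p^p\,\|\psi_i\|_p^p\Big)^{1/p}\le c\delta^{-\alpha-1/p'},
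$$
with a maximum over $i$ when $p=\infty$. Thus $\varepsilon\ge c\delta^{\alpha+1/p'}$, which proves (b).
\qed

\end{document}
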